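# One smooth function traps diagonal AdaGrad at saddle points under every scalar tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

On a smooth function with Lipschitz gradient, gradient descent avoids strict saddle points from almost every initial point, for all short step-sizes and almost all long ones. One might expect the same of AdaGrad once its hyperparameters are chosen conservatively or at random. We show that this fails for deterministic diagonal AdaGrad. In every dimension $d\ge9$, we construct a single nonnegative $C^\infty$ function with 1-Lipschitz gradient on which, for **every** learning rate and **every** common initial accumulator, the method converges to a nondegenerate saddle point from a set of initial points of positive measure. Consequently, no choice of parameter makes the diagonal case of the avoidance theorem of Antonakopoulos, Mertikopoulos, Piliouras and Wang hold under its standing assumptions. More generally, one function defeats any real-analytic family, of dimension at most $d-7$, of learning rates and coordinatewise initial accumulators. This dimension is optimal up to an additive constant.

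## 1 Introduction

AdaGrad [10, 14] divides each coordinate of the gradient by the square root of an *accumulator*, the running sum of the squares of that coordinate. In its usual form it has two hyperparameters: a learning rate $\eta$ and an initial value $\delta_0^2$ shared by all accumulators. Antonakopoulos et al. [4] showed that the accumulators converge on smooth, lower-bounded objectives. They also stated that, for $\eta=1$ and a suitable $\delta_0$, the method avoids strict saddle points from almost every initial point.

The state of diagonal AdaGrad has $2d$ components, and a random initial point randomizes only $d$ of them. The stable set of a saddle can therefore be null in the state space and still meet the set of actual initial states substantially. At one value of the hyperparameters, this would be a coincidence that a user could hope to remove by changing them. The question that matters is thus:

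*Given an objective, is there any choice of $\eta$ and $\delta_0$ for which diagonal AdaGrad avoids its saddle points?*

For $d\ge9$, we show that there need not be (Corollary 1). We also prove a lower bound on the randomization needed to restore avoidance: no real-analytic family of hyperparameters of dimension at most $d-7$ is enough (Theorem 1). A standard argument shows that $d$ independent, sufficiently large initial accumulators are enough.

**Related work.** The framework for deterministic avoidance results is due to Lee et al. [12]. It was extended to predetermined step-size schedules in [16, 18]. Muşat and Boumal [15] give a function that traps gradient descent at one long step-size, and prove that almost every step-size is safe for every $C^2$ function. Our result rules out the analogous statement for diagonal AdaGrad.

The difficulty caused by a partly deterministic initial state is known for momentum-type methods. O'Neill and Wright [17] and Chae and Kim [7] bypass it by perturbing the whole auxiliary state. Theorem 1 shows that, for AdaGrad, almost the whole auxiliary state has to be perturbed.

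Other negative results concern different phenomena: slow escape of gradient descent [9], and bounded AdaGrad trajectories that do not converge [5]. The escape guarantees of Staib et al. [19] require persistent gradient noise.

**Comparison of techniques.** The objective is a function of $d$ variables, whereas convergence to a saddle must be enforced on a set of positive measure in the $d+2$ variables $(\mathbf x_0,\eta,\delta_0)$. The problem is overdetermined, because runs with different hyperparameters can visit the same point and must receive the same gradient there.

We use the fact that the positions at different times are different projections of the unknown initial data. Polynomials in sufficiently many projections span all polynomials, as in the theory of ridge functions [13]. This lets us cancel the unstable coordinate to high order on a small cell of initial data. We then split the cell and record in one coordinate which piece a run belongs to, so that the pieces can be treated separately from then on.

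The encoding of separated cubes by one number is borrowed from Kolmogorov [11]. The infinite sequence of rapidly shrinking smooth corrections is in the spirit of Anosov and Katok [3]. The problem also resembles ensemble control [1], except that the steering here must be exact and must come from the gradient of one fixed function.

## 2 Setup and preliminaries

### 2.1 Setup

As in [4], objectives $f:\mathbb R^d\to\mathbb R$ are bounded below and have Lipschitz gradient. A *strict saddle* is a critical point at which the Hessian has a negative eigenvalue. The saddles we construct are *nondegenerate of index one*: the Hessian has one negative and $d-1$ positive eigenvalues.

Norms are Euclidean, and polynomials are normed by their coefficient vectors. We write $\mathbb B(\theta,r)$ for an open ball in complex space. We fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$.

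### 2.2 Algorithm and problem

For a hyperparameter $h=(\eta,a_0)\in(0,\infty)^{1+d}$, diagonal AdaGrad is

$$g_t=\nabla f(\mathbf x_t),\qquad a_{t+1}=a_t+g_t^2,\qquad \mathbf x_{t+1}=\mathbf x_t-\eta\,g_t/\sqrt{a_{t+1}},$$

with all operations taken coordinatewise. The method (AdaDiag) of [4] is the case $\eta=1$, $a_0=\delta_0^2\mathbf 1$.

We say that $f$ **traps** $h$ if the iterates converge to a nondegenerate saddle of index one from a set of initial points of positive Lebesgue measure.

### 2.3 Technical preliminaries

Besides Cauchy's estimates, the Schwarz lemma, and the theorems of Brouwer and Sard, we use the following facts.

**Chow–Rashevskii theorem [2].** If the Lie algebra generated by a family of smooth vector fields spans every tangent space of a connected manifold, then any two points are joined by finitely many forward or backward flows of these fields.

**Semialgebraic sets [6, 8].** Projections, infima and suprema preserve semialgebraicity. If the fibers of a projection of a semialgebraic set have dimension at most $k$, then the dimension of the set exceeds that of its image by at most $k$. Projections do not increase dimension. A positive, nonincreasing semialgebraic function of $K\ge2$ is at least $K^{-C}$ for some $C$.

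## 3 Analysis and results

We first trap a neighborhood of one point $h_*$ in a real-analytic submanifold $\mathcal H\subset(0,\infty)^{1+d}$, where $d\ge8$ and $\dim\mathcal H\le d-7$. During the construction, each step may use the gradient of a different function, called its *potential*. The potentials are glued into one objective afterwards. There are three ingredients:

- Finitely many steps move all first-order dependence on the initial data into one group of coordinates.
- A bounded number of steps cancels the remaining errors to any prescribed order.
- Alternating cancellation with subdivision gives exact convergence on a set of positive measure.

If $f$ traps $(\eta,a_0)$, then $\alpha\beta f(\cdot/\beta)$ traps $(\beta\eta,\alpha^2a_0)$ for all $\alpha,\beta>0$. Our Hessian bound will be arbitrarily small, so we may assume that $h_*=(1,a_*)$ with every entry of $a_*$ at least $2$. Put $A_0=1+\max_i a_{*,i}$ and fix $\mu\in(0,1/8]$.

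The tangent space of $\mathcal H$ at $h_*$ omits some direction $\partial/\partial a_i$. Call the corresponding coordinate $\tau$, and write

$$\mathbf x=(\tau,w),\qquad w=(y,z_1,z_2,u)\in\mathbb R^m,\qquad u\in\mathbb R^s,\qquad m=d-1,\quad s=d-4.$$

The coordinate $y$ will be the unstable one. The coordinate $z_1$ will count time, the ratio $z_2/z_1$ will identify a cell, and $u$ will store the initial data. The coordinate $\tau$ is used only in the final gluing.

Forgetting the accumulator of $\tau$ immerses a neighborhood of $h_*$ in $(0,\infty)^{1+m}$. Locally, enlarge its image to an analytic manifold of dimension $d-7$, and take a chart centered at the image of $h_*$. The initial data for $w$ are then parametrized by

$$\theta=(w_0-\bar w_0,\ \text{chart coordinates})\in\mathbb R^N,\qquad N=m+d-7=2s,$$

where $\bar w_0$ is still to be chosen.

The *normalized state* is $(w/\eta,\,a/\eta^2)$. We write it as $\sigma=(y,b,\zeta,\xi)$. Here $b$ is the accumulator of $y$, the vector $\zeta\in\mathbb R^4$ consists of $z_1,z_2$ and their accumulators, and $\xi\in\mathbb R^N$ consists of $u$ and its accumulators. Under a potential that is homogeneous of degree two, the normalized state follows AdaGrad with $\eta=1$.

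### 3.1 Alignment of the initial data

Call an analytic family $\sigma(\theta)$ of normalized states **$R$-aligned** if the following hold at $\theta=0$:

- $y=0$, all entries of $z$ and $u$ equal $1/R$, and all accumulators lie in $[2,A_0]$;
- $Dy=0$ and $D\zeta=0$;
- $D\xi$ is invertible, and its first column has positive entries.

**Proposition 1.** *For all large $R$, there are $\bar w_0$, an integer $S=O(\log R)$, and potentials*

$$\phi_t(w)=\langle g_t,w-\bar w_t\rangle+\tfrac12\langle w-\bar w_t,H_t(w-\bar w_t)\rangle,\qquad 0\le t<S,$$

*after which the normalized state is $R$-aligned. Here $\bar w_t$ is the trajectory of $\theta=0$, $|g_t|\le\mu/(t+1)$, and $\|H_t\|\le\mu$.*

### 3.2 Cancellation to high order

For $c\in(-1,1)^{s+2}$, define

$$q_c(w)=-\frac\mu2y^2+\frac12\Big(c^{(1)}z_1^2+c^{(2)}z_2^2+\sum_{i=1}^sc^{(i+2)}u_i^2\Big).$$

Under $q_c$ the coordinates decouple. With $\eta=1$, a coordinate $v$ with curvature $c$ and accumulator $a$ evolves by

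$$F_c(v,a)=\big(v(1-c/\sqrt{a'}),\,a'\big),\qquad a'=a+c^2v^2,$$

and

$$DF_c=\begin{pmatrix}1-c/\sqrt{a'}&cv/(2a'^{3/2})\\0&1\end{pmatrix}\begin{pmatrix}1&0\\2c^2v&1\end{pmatrix}.\tag{1}$$

A *schedule* is a finite sequence of vectors $c_t$. Let $\Sigma$ be the set of real states with $y=0$, positive $z$ and $u$, and accumulators at least $1$. Let $\Sigma_K\subset\Sigma$ be the compact subset where the entries of $z,u$ lie in $[1/K,K]$ and the accumulators are at most $K$.

Consider a family $\sigma(\theta)$ that is holomorphic on $\mathbb B(\theta_*,r)$ and real for real $\theta$, together with a constant $\bar\zeta\in\mathbb R^4$. Its *ideal orbit* $\sigma_t^0(\theta)$ is the orbit of $(0,b(\theta),\bar\zeta,\xi(\theta))$ under the potentials $q_{c_t}$. Let $\bar\zeta_t,\kappa_t,\bar p_t$ be the values of $\zeta,\ z_2/z_1,\ u/z_1$ at $\sigma_t^0(\theta_*)$.

For polynomial maps $U_t=(U_t^1,U_t^2):\mathbb R^s\to\mathbb R^2$, define the corrections

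$$\psi_t=z_1\big[y\,U_t^1(\pi_t)+(z_2-\kappa_tz_1)\,U_t^2(\pi_t)\big],\qquad \pi_t=\frac{u/z_1-\bar p_t}{r}.\tag{2}$$

They are homogeneous of degree two in $w$.

**Proposition 2.** *For every $n$ there are $T=T(n)$ and $C=C(n)$ such that, for every $K\ge2$, some schedule of length $T$, with all entries within $\mu/K$ of $\mu$, has the following property. Suppose that $\sigma_0^0(\theta_*)\in\Sigma_K$, that $r\le K^{-C}$ and $\varepsilon\le K^{-C}r$, and that on $\mathbb B(\theta_*,r)$,*

$$\|Db\|,\ \|D\xi\|,\ \|(D\xi)^{-1}\|\le K,\qquad |(y,\zeta-\bar\zeta)|\le\varepsilon.$$

*Then there are $U_t$ of degree at most $n$ and norm at most $K^C\varepsilon$ for which the orbit $\sigma_t(\theta)$ under $q_{c_t}+\psi_t$ is holomorphic on the ball. Along this orbit,*

$$|\sigma_t-\sigma_t^0|\le K^C\varepsilon,\qquad|\nabla\psi_t|\le K^C\varepsilon,\qquad|\pi_t|\le K^C,$$

*and at its end,*

$$|(y_T,\zeta_T-\bar\zeta_T)|\le K^C\varepsilon\,\big(|\theta-\theta_*|/r\big)^{n+1}.\tag{3}$$

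The polynomials in (2) have only $s$ variables, yet together they cancel an arbitrary Taylor polynomial in $2s$ variables. The schedule does not depend on the family, so all cells can share it.

### 3.3 Trapping at every hyperparameter

**Proposition 3.** *Let $R$ be large in terms of $s,\mu,A_0$. Let $\sigma(\theta)$ be $R$-aligned, and let $\eta(\theta)$ be continuous with $\eta(0)=1$. There are arbitrarily small cubes $Q_0$ centered at $0$ that admit a compact set $\Theta\subset Q_0$ and a $C^\infty$ function $\varphi$ on the unit ball of $\mathbb R^m$ such that:*

1. *$\varphi(0)=0$, $\nabla\varphi(0)=0$, $\nabla^2\varphi(0)=\operatorname{diag}(-\mu,\mu,\dots,\mu)$, and $\|\nabla^2\varphi\|\le2\mu$.*
2. *$\Theta$ contains at least half the length of every chord of $Q_0$ parallel to the first axis.*
3. *For $\theta\in\Theta$, AdaGrad on $\varphi$ with learning rate $\eta(\theta)$ and normalized initial state $\sigma(\theta)$ stays in $\{|w|\le2\sqrt m/R\}$ and converges to $0$.*

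The first axis is a direction of the initial point. Property 2 therefore gives a conclusion for every hyperparameter near $h_*$, without an exceptional null set. Gluing the pieces yields the main result.

**Theorem 1.** *Let $d\ge8$, and let $\mathcal H\subset(0,\infty)^{1+d}$ be a real-analytic submanifold of dimension at most $d-7$. There is a nonnegative $f\in C^\infty(\mathbb R^d)$ with $\|\nabla^2f\|\le1$ that traps every $h\in\mathcal H$. If only a compact subset of $\mathcal H$ is to be trapped, $f$ can be chosen with compact support.*

Taking $\mathcal H=\{(\eta,\delta_0^2\mathbf 1):\eta,\delta_0>0\}$ gives:

**Corollary 1.** *For $d\ge9$, one nonnegative $C^\infty$ function with 1-Lipschitz gradient traps diagonal AdaGrad for all $\eta>0$ and $\delta_0>0$. If $\eta$ is fixed, $d\ge8$ suffices.*

For this function, a Gaussian initial point leads to a saddle with positive probability under every distribution of $(\eta,\delta_0)$ independent of the initial point. The distribution may even be chosen with full knowledge of $f$.

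### 3.4 Comparison with related results

**The theorem of [4].** The function in Corollary 1 satisfies the standing assumptions of [4, §2.1], and it violates the diagonal case of [4, Theorem 2] for every $\delta_0$. Some proofs in [4] also use bounds on other derivatives. Our function has all derivatives bounded if $\delta_0$ is confined to an arbitrary compact subset of $(0,\infty)$.

The argument of [4] constructs a stable manifold after freezing the sequence of preconditioners (see its Remark 5). That sequence depends on the initial point, so the trapped points are covered by an uncountable union of null sets. Such a union need not be null. The stabilization results of [4] are unaffected.

**Optimality of the dimension.** The following is a routine application of [12], and we claim no novelty for it. Let $f\in C^2$ be bounded below with $\|\nabla^2f\|\le L$. On the region where all $a_i>\eta^2L^2$, the update $(\mathbf x,a)\mapsto(\mathbf x',a')$ has Jacobian determinant

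$$\det\big(I-\eta\operatorname{diag}(a')^{-1/2}\nabla^2f(\mathbf x)\big)\ne0.$$

The descent inequality gives $f(\mathbf x)-f(\mathbf x')\ge\frac\eta2\sum_i(\sqrt{a_i'}-\sqrt{a_i})$, so the accumulators converge. Convergence to a strict saddle is therefore convergence to a fixed point at which the Jacobian has an eigenvalue greater than $1$. For a $C^1$ map with everywhere invertible Jacobian, the initial states with this behavior form a null set [12, Theorem 2]. By Fubini's theorem, almost every $a_0$ in this region is safe. Hence $d-7$ cannot be replaced by $d$ in Theorem 1.

For the scalar variant (AdaNorm), the same argument shows that almost every $\delta_0>\eta L$ is safe. Corollary 1 thus separates the scalar and diagonal methods.

## 4 Concluding remarks

Consider analytic families of learning rates and initial accumulators whose randomization guarantees saddle avoidance on all smooth, lower-bounded objectives with 1-Lipschitz gradient. For $d\ge8$, the least dimension of such a family lies between $d-6$ and $d$. We have not determined the exact value, nor the situation for full-matrix AdaGrad.

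The result is a worst-case one. Our objectives are not analytic, and the trapped sets may have very small measure.

## A Proof of Proposition 1

In this appendix $w$ and $a$ are unnormalized, and all derivatives are taken at $\theta=0$, where $\eta=1$. Put

$$W=Dw,\qquad E=D\eta,\qquad V=Da-2aE.$$

The normalized state has derivative $(W-wE,\,V)$. A step with gradient $g$ and Hessian $H$ at the reference point gives $a'=a+g^2$ and

$$\begin{aligned}V'&=V+2\operatorname{diag}(g)HW-2g^2E,\\ W'&=\big(I-\operatorname{diag}(a')^{-1/2}H\big)W+\tfrac12\operatorname{diag}(g/a'^{3/2})V'.\end{aligned}\tag{4}$$

These formulas do not involve $\bar w_0$. We can therefore choose it last, so that $\bar w_S=w_*:=(0,1,\dots,1)/R$.

**Step 1: full rank.** The range of $Da$ has dimension at most $d-7<m$. Choose $|g_0|\le\mu$ with $a+g_0^2$ outside this range, and take $H_0=0$.

Suppose $W'v=V'v=0$. By (4), $Wv=0$ and $Da\,v=2(a+g_0^2)Ev$. Hence $Ev=0$ and $Da\,v=0$. Since $\theta\mapsto(w_0,\eta,a_0)$ is an immersion, $v=0$. After this step, the stacked matrix $Y_0=\binom{W'}{V'}$ thus belongs to the open set $\mathcal Y$ of $2m\times N$ matrices of rank $N$. This set is connected because $N<2m$.

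**Step 2: a word reaching the target.** Let $Y_*\in\mathcal Y$ have an invertible matrix with positive first column in the rows of $\xi$, and zeros in all other rows. Let $\Gamma=\operatorname{diag}(a)^{-1/2}$, evaluated after Step 1. Consider the $2m\times2m$ matrices

$$\operatorname{diag}(\Gamma H,0)\quad(H\text{ in a basis of the symmetric matrices}),\qquad \mathbf e_i\mathbf e_{m+i}^\top,\qquad \mathbf e_{m+i}\mathbf e_i^\top\quad(i\le m).$$

The matrices $\Gamma H$ are simultaneously conjugate to the symmetric matrices, so they generate $\mathfrak{gl}_m$ as a Lie algebra. Together with the other two types, they generate $\mathfrak{gl}_{2m}$.

By the Chow–Rashevskii theorem, every point of $\mathcal Y$ is a value of some word

$$\Omega(\lambda)=e^{\lambda_pX_p}\cdots e^{\lambda_1X_1}Y_0$$

in these generators. There are countably many words, so by Sard's theorem one of them is a submersion somewhere. Appending further factors, we obtain a word that is a submersion at a point $\lambda_*$ with $\Omega(\lambda_*)=Y_*$.

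**Step 3: realizing the word.** Let $\Gamma'$ be the current value of $\operatorname{diag}(a)^{-1/2}$. A step with $g=0$ and Hessian $H'$ multiplies $W$ by $I-\Gamma'H'$ and changes nothing else. For symmetric $H$ and $k\ge\|H\|$, we have $e^{\Gamma'H/k}=I-\Gamma'H'$ with $H'$ symmetric of norm $O(\|H\|/k)$. Hence $O(1+\|H\|)$ steps with $\|H'\|\le\mu$ multiply $W$ by $e^{\Gamma'H}$. In particular, $O(\log R)$ such steps multiply one row $W_i$ by $R^{\pm1}$ or $R^{\pm2}$.

By (4), the other two types of factor are realized, up to $o(1)$ as $R\to\infty$, as follows.

- For $W_i\mapsto W_i+\lambda V_i$: divide $W_i$ by $R$, take a step with $g=2\lambda a_i^{3/2}\mathbf e_i/R$ and $H=0$, and multiply $W_i$ by $R$.
- For $V_i\mapsto V_i+\lambda W_i$: multiply $W_i$ by $R^2$, take a step with $g=\mathbf e_i/R$ and $H=\lambda\mathbf e_i\mathbf e_i^\top/(2R)$, and divide $W_i$ by $R^2$.

After Step 1 the accumulators change by only $O(R^{-2})$, so $\Gamma'\to\Gamma$. For $\lambda$ near $\lambda_*$ we can use a fixed number $S=O(\log R)$ of steps. For $t\ge1$ we have $|g_t|=O(1/R)\le\mu/(t+1)$.

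The final matrix $\Omega_R(\lambda)$ is continuous in $\lambda$ and converges uniformly to $\Omega(\lambda)$ near $\lambda_*$. Restrict $\lambda$ to a slice on which $\Omega$ is a local diffeomorphism. By Brouwer's theorem, the image of $\Omega_R$ contains a fixed neighborhood of $Y_*$ for all large $R$. In particular it contains $Y_*+\binom{w_*E}{0}$, and the corresponding normalized state is $R$-aligned. ∎

## B Proof of Proposition 2

### B.1 The linear problem

Fix a state in $\Sigma$ and a schedule. Along the resulting orbit, put

$$\ell_t=\frac{\partial u_t}{\partial\xi_0},\qquad \Phi_t=\frac{\partial(y_t,\zeta_t)}{\partial(y_0,\zeta_0)}.$$

By (1), $\Phi_t$ is invertible. A *kick* $(\alpha,\beta)$ at time $t$ adds $(z_1\alpha,-z_2\beta,z_1\beta)$ to the gradient in the coordinates $(y,z_1,z_2)$. Its first-order effect, pulled back to time $0$, is

$$B_t=\Phi_{t+1}^{-1}\,\frac{\partial(y_{t+1},\zeta_{t+1})}{\partial(\alpha,\beta)}.$$

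Let $\mathcal P$ be the space of polynomial maps $\mathbb R^N\to\mathbb R^5$ of degree at most $n$. For $U=(U_t)$ of degree at most $n$, define

$$\mathcal S U=\sum_tB_t\,(U_t\circ\ell_t)\in\mathcal P.$$

This operator preserves homogeneous degree.

**Lemma B.1.** *There are $T,C$ such that, for every $K\ge2$, some schedule of length $T$ with entries within $\mu/K$ of $\mu$ has the following property. At every state of $\Sigma_K$, the operator $\mathcal S$ has a degree-preserving right inverse of norm at most $K^C$.*

*Proof.* **Step 1: at any state, the ranges of $\mathcal S$ for the two-step schedules $(c,0)$ together span $\mathcal P$.**

At the second step the unperturbed gradient vanishes, so to first order a kick changes only positions. The $\alpha$-column of $B_1$ is a nonzero vector in the $y$ direction. By (1), its $\beta$-column is a nonzero multiple of $\big(0,\mathbf n_1(c^{(1)}),-\mathbf n_2(c^{(2)})\big)$, where

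$$\mathbf n_i(c)=\frac{(1,\,-2c^2z_i)}{z_i\sqrt{a'}\,(1-c/\sqrt{a'})^2},\qquad a'=a_{z_i}+c^2z_i^2.$$

At $c=0$, the first entry of $\mathbf n_i$ has nonzero derivative, and the second vanishes to exactly second order. So the curve $\mathbf n_i$ lies in no line, and differences of its values span $\mathbb R^2$. The ranges of $B_1$ therefore span $\mathbb R^5$.

The $i$-th row of $\ell_1$ is the first row of (1), acting on $u_i$ and its accumulator. Its direction varies with $c^{(i+2)}$, so its multiples cover an open subset of the plane. Hence the linear combinations of the rows of $\ell_1$ cover an open set of linear forms on $\mathbb R^N$. The $l$-th powers of these forms span the homogeneous polynomials of degree $l$: a functional annihilating them would give a polynomial vanishing on an open set.

Since $B_1$ and $\ell_1$ depend on disjoint entries of $c$, the claim follows.

**Step 2: each state has a schedule of length $T_0=2\dim\mathcal P$ for which $\mathcal S$ is onto.**

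Append a second schedule to a first one of length $t$. The range of $\mathcal S$ is enlarged by the range for the second schedule, transported by the automorphism $P\mapsto\Phi_t^{-1}P\circ(\partial\xi_t/\partial\xi_0)$ of $\mathcal P$. This automorphism depends only on the first schedule. By Step 1, whenever the range is proper, two suitable further steps increase its dimension.

**Step 3: one schedule for all states.**

At a fixed state, $\det(\mathcal S\mathcal S^\top)$ is analytic and semialgebraic in the schedule. By Step 2, the schedules of length $T_0$ for which $\mathcal S$ is not onto have codimension at least one.

Concatenate $2m$ blocks of length $T_0$, and put $T=2mT_0$. Consider the pairs of an initial state and a schedule such that every block fails to be onto at the state where it starts. Counting fibers block by block, this semialgebraic set has dimension at most

$$\dim\Sigma+T(s+2)-2m=T(s+2)-1.$$

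Its projection to the space of schedules has empty interior. So the schedules for which $\mathcal S$ is onto at every state of $\Sigma$ are dense.

**Step 4: the bound.**

Take the minimum over $\Sigma_K$ of the least eigenvalue of $\mathcal S\mathcal S^\top$, and then the maximum over schedules with entries within $\mu/K$ of $\mu$. This is a nonincreasing semialgebraic function of $K$. It is positive by Step 3 and compactness, so it is bounded below by a negative power of $K$. The operator $\mathcal S^\top(\mathcal S\mathcal S^\top)^{-1}$ is the required right inverse. ∎

### B.2 The nonlinear problem

Use the schedule of Lemma B.1. In this subsection, $M,M_1,M_2$ denote powers of $K$ whose exponents depend only on $n,s,\mu$. The exponent $C$ in Proposition 2 is chosen last.

The orbit $\sigma_t^0(\theta_*)$ lies in $\Sigma_M$. Within complex distance $1/M$ of it, and for gradient perturbations of size at most $1/M$, each step is holomorphic with derivative at most $M$. In particular,

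$$|\sigma_t^0(\theta)-\sigma_t^0(\theta_*)|\le Mr.$$

At a state within distance $r$ of $\sigma_t^0(\theta)$, we have

$$|\pi_t|\le M,\qquad\|D_w\pi_t\|\le M/r,\qquad|y|+|z_2-\kappa_tz_1|\le Mr.$$

Hence (2) gives $|\nabla\psi_t|\le M|U|$ there.

Temporarily regard the initial error $e=(y,\zeta-\bar\zeta)$ and the coefficients $U$ as independent complex variables. By induction on $t$, there is $M_1$ such that

$$|\sigma_t-\sigma_t^0|\le M_1(|e|+|U|)\qquad\text{whenever }|e|+|U|\le r/M_1.\tag{5}$$

Put $e_T=(y_T,\zeta_T-\bar\zeta_T)$. On half of this domain, Cauchy's estimates in $(e,U)$ give

$$e_T=\Phi(\theta)e+\mathcal L(\theta)U+O\big(M(|e|+|U|)^2/r\big),\qquad\|\Phi(\theta)\|,\|\mathcal L(\theta)\|\le M.\tag{6}$$

On the ideal orbit, $y$ and $z_2-\kappa_tz_1$ vanish. There $\nabla\psi_t$ is exactly the kick $U_t(\pi_t^0)$, where $\pi_t^0$ is the value of $\pi_t$ on that orbit. Thus

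$$\mathcal L(\theta)U=\sum_t\widetilde B_t(\theta)\,U_t(\pi_t^0(\theta)),\qquad\widetilde B_t(\theta_*)=\Phi_TB_t.$$

In the variable $\omega=(\theta-\theta_*)/r$, the function $\pi_t^0$ vanishes at $0$ and has derivative $\bar z_{1,t}^{-1}\ell_tD\xi(\theta_*)$ there.

Let $\mathcal J$ take a function to its Taylor polynomial of degree $n$ in $\omega$. By Cauchy's estimates, $\|\mathcal J\mathcal L\|\le M$. This operator is block triangular with respect to degree, and its diagonal block in degree $l$ is

$$U\longmapsto\Phi_T\sum_t\bar z_{1,t}^{-l}\,B_t\,U_t\big(\ell_tD\xi(\theta_*)\,\omega\big).$$

Lemma B.1 gives each diagonal block a right inverse of norm at most $M$. Forward substitution gives a real right inverse $\mathcal R$ of $\mathcal J\mathcal L$ with $\|\mathcal R\|\le M$.

Now restore $e=e(\theta)$, and consider the continuous map

$$U\longmapsto-\mathcal R\mathcal J(e_T-\mathcal LU).$$

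By (6), its value has norm at most $M\varepsilon+M(\varepsilon+|U|)^2/r$. For suitable $M_2$ and large $C$, it maps the real ball $|U|\le M_2\varepsilon$ into itself. Brouwer's theorem gives a fixed point, and at that point $\mathcal Je_T=0$. The bounds along the orbit follow from (5). The Schwarz lemma, applied on complex lines through $\theta_*$, gives (3). ∎

## C Proof of Proposition 3

Until the gluing in C.3, all potentials are homogeneous of degree two. We therefore work with normalized states and $\eta=1$.

### C.1 Choice of parameters

Call a real orbit *regular* if the gradient in each coordinate $v$ of $(z,u)$ lies in $[\mu v/4,\,v/2]$, and the gradient in $y$ has absolute value at most $1$. For $0<v\le1$, such a step satisfies

$$\sqrt{a'}-\sqrt a\le g^2/\sqrt{a'}\le v-v'.$$

Thus regular orbits that start close to $\sigma(0)$ satisfy, in each coordinate of $(z,u)$,

$$1\le a\le A:=(\sqrt{A_0+1}+1)^2,\qquad v/2\le v'\le(1-\nu)v,\qquad\nu:=\frac{\mu}{4\sqrt A}.\tag{7}$$

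They also satisfy $1\le b_t\le A+t$.

Choose nondecreasing integers $k_j\to\infty$ with $k_0\ge14N$, and put $n_j=2k_{j+1}k_{j+2}k_{j+3}$. Let $k_j$ grow so slowly that $T_j=T(n_j)$ and $C_j=C(n_j)$ are $O(j+1)$. Put

$$t_0=0,\qquad t_{j+1}=t_j+T_j+2.$$

Stage $j$ consists of $T_j$ correction steps followed by two labeling steps. Take $R$ so large that $2\sqrt m/R<1$ and

$$(T_{j+1}+4)(1-\nu)^{2t_j}R^{-2}\le A^{-3/2}\qquad\text{for all }j.\tag{8}$$

Fix $\gamma\ge4$ such that, near $\theta=0$, the norms of $Db,D\xi,(D\xi)^{-1}$ are at most $\gamma$, and the entries of $\partial_1\xi$ are at least $1/\gamma$ at real points. Set $K_j=K_*e^{t_{j+1}^2}$, with $K_*$ so large that

$$K_j\ge\max\{\gamma^{t_j+1},\,2^{t_j+1}R,\,A+t_j\}.$$

One more lower bound on $K_*$ appears in C.3. During the correction steps of stage $j$, let $c_t$ be the schedule of Proposition 2 for $(n_j,K_j)$. During the labeling steps, let $c_t=\mu\mathbf 1$.

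The last parameter to be chosen is a small $r_0>0$. Define

$$r_{j+1}=r_j^{k_j},\qquad\rho_j=r_{j+2}^2,\qquad\Lambda_j=r_{j+3}^{1/2},$$

$$(\varepsilon_0,\Delta_0)=(r_0^{3/2},r_0),\qquad(\varepsilon_j,\Delta_j)=(r_{j+3},r_{j+2})\quad(j\ge1).$$

Then $\Delta_j\le r_j$ and $\varepsilon_j,\Lambda_j\le r_j^{1/2}\Delta_j$.

From now on, $M$ denotes any bound of the form $\exp(C'(j+1)^5)$, with $C'$ independent of $j$, of $r_0$ and of the cell. In particular $K_j^{C_j}\le M$. Since $r_j\le r_0^{2^j}$,

$$\sum_jMr_j^{1/2}\longrightarrow0\qquad\text{as }r_0\to0.\tag{9}$$

We use (9) to absorb factors $M$. One choice of $r_0$ does this at all stages simultaneously.

### C.2 The cells

We construct families $\mathcal Q_j$ of at most $r_{j+1}^{-3N}$ disjoint compact sets, called cells. Each cell $Q\in\mathcal Q_j$ lies within distance $r_{j+1}$ of a point $\theta_Q\in Q$. For $j\ge1$, it is contained in a parent in $\mathcal Q_{j-1}$.

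A cell carries potentials for the times $t<t_j$, which extend those of its parent. It also carries a *nominal orbit* $\bar\zeta_{Q,t}$, obtained from $\zeta(0)$ by using these potentials with the corrections $\psi_t$ omitted. We continue this orbit through stage $j$ with the potentials $q_{c_t}$, and call its ratio $z_2/z_1$ at time $t$ $\kappa_{Q,t}$. We maintain three properties.

**(I1)** The state at time $t_j$ produced by the potentials of $Q$ is holomorphic on $\mathbb B(\theta_Q,r_j)$ and satisfies $|(y,\zeta-\bar\zeta_{Q,t_j})|\le\varepsilon_j$ there. The orbits of real points of this ball, and the nominal orbit, are regular up to time $t_j$.

**(I2)** On this ball, $\|Db\|,\|D\xi\|,\|(D\xi)^{-1}\|\le\gamma^{t_j+1}$. At real points, every entry of $\partial_1\xi$ is at least $\gamma^{-t_j-1}$.

**(I3)** For distinct $Q,Q'\in\mathcal Q_j$ and $t_j\le t<t_{j+1}$, we have $|\kappa_{Q,t}-\kappa_{Q',t}|\ge5\Delta_j$.

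Start with the single cell $Q_0=[-r_1/N,r_1/N]^N$, centered at $0$. By alignment, its error on $\mathbb B(0,r_0)$ is $O(r_0^2)\le\varepsilon_0$, so the three properties hold. Now suppose that they hold at level $j$.

**Step 1: correction.** For each $Q$, apply Proposition 2 with $(n_j,K_j,r_j,\varepsilon_j)$ on $\mathbb B(\theta_Q,r_j)$. Its hypotheses follow from (I1), (I2), (7) and (9). The corrections have gradient at most $M\varepsilon_j$, while the entries of $z,u$ are at least $1/M$. Hence real orbits remain regular.

Since $2r_{j+1}/r_j\le r_{j+1}^{1/2}$, estimate (3) bounds the remaining error on $\mathbb B(\theta_Q,2r_{j+1})$ by

$$M\varepsilon_j\,r_{j+1}^{n_j/2}=M\varepsilon_j\,\varepsilon_{j+1}.\tag{10}$$

The two labeling steps will use $q_{c_t}+\frac12\lambda z_2^2$, with constants $\lambda\in[0,\Lambda_j]$. These preserve regularity, and $\lambda$ affects only $z_2$ and its accumulator.

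Along the ideal orbit, (1) gives $\|DF_c^{\pm1}\|\le2$. At real points, $DF_c$ has nonnegative entries, and its diagonal entries are at least $1/2$. The ideal value of $b$ is constant in time. So the ideal orbit satisfies the bounds of (I2) at time $t_{j+1}$ with a factor of at least $4$ to spare.

On $\mathbb B(\theta_Q,r_j/2)$, the actual derivatives of $b,\xi,z_1$ differ from the ideal ones by at most $M\varepsilon_j/r_j$, by Cauchy's estimates. By (9), the actual orbit satisfies the bounds of (I2) on this ball at time $t_{j+1}$.

**Step 2: subdivision.** Let $\Pi(\theta)\in\mathbb R^s\times\mathbb R^s$ consist of the values of $u/z_1$ at the two labeling times. On the ideal orbit, $z_1$ is independent of $\theta$. Moreover, the Jacobian of $(u_i,a_{u_i})\mapsto(u_i,u_i')$ has determinant $\mu u_i/(2a'^{3/2})\ge1/M$.

Comparing with the ideal orbit as in Step 1, we get $\|D\Pi\|\le M$ on $\mathbb B(\theta_Q,r_j/2)$ and $\|D\Pi(\theta_Q)^{-1}\|\le M$. Also, every entry of $\partial_1\Pi$ is at least $1/M$ at real points. By Cauchy's estimates, $D\Pi$ varies by at most $Mr_{j+1}/r_j$ within distance $r_{j+1}$ of $\theta_Q$. On that real ball, therefore,

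$$|\Pi(\theta)-\Pi(\theta')|\ge|\theta-\theta'|/M.\tag{11}$$

Tile $\mathbb R^N$ by a grid of cubes of side $\rho_j$. The *core* of a cube is the closed concentric cube of side $\rho_j-2\rho_j^2$. The children of $Q$ are the nonempty sets $Q\cap\Pi^{-1}(\text{core})$.

By (11), each child $Q'$ has diameter at most $M\rho_j\le r_{j+2}$. Choose any $\theta_{Q'}\in Q'$. Then $\mathbb B(\theta_{Q'},r_{j+1})\subset\mathbb B(\theta_Q,2r_{j+1})$.

Within distance $r_{j+1}$ of $\theta_Q$, the map $\Pi$ varies by at most $1/2$. So $Q$ has at most $\rho_j^{-N}$ children, and

$$|\mathcal Q_{j+1}|\le r_{j+1}^{-3N}r_{j+2}^{-2N}\le r_{j+2}^{-3N}.$$

Consider a line parallel to the first axis. Along its intersection with the real ball containing $Q$, each component of $\Pi$ increases with slope at least $1/M$ and meets at most $1/\rho_j$ gaps of width $2\rho_j^2$. The line therefore loses length at most $M\rho_j$ in $Q$. Over all cells, it loses at most

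$$Mr_{j+1}^{-3N}r_{j+2}^2\le r_{j+2}.\tag{12}$$

**Step 3: labeling.** Each grid cube is a product of two $s$-dimensional cubes, one for each labeling time. For each parent, each labeling time, and each $s$-dimensional cube that occurs, draw an independent label $\lambda$ uniformly from $[0,\Lambda_j]$. A child uses the labels of its two cubes, both in its potentials and in its nominal orbit.

These two steps multiply the error (10) by a bounded factor. Thus (I1) and (I2) hold for the children, whatever the labels are. It remains to obtain (I3).

Consider a label $\lambda$ used by a child at time $t'$. Let $v\le(1-\nu)^{t_j}/R$ be the nominal value of $z_2$ at that time. Along the nominal orbit, put

$$\alpha_t=\partial_\lambda a_{z_2,t},\qquad\beta_t=-\partial_\lambda\log z_{2,t}.$$

Differentiating $F_c$ with respect to $c$ gives $\alpha_{t'+1}\le v^2$ and $\beta_{t'+1}\ge A^{-3/2}$. At later times, with $c\le1/2$ the current curvature,

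$$\alpha_{t+1}=\alpha_t-2c^2z_{2,t}^2\beta_t,\qquad\beta_{t+1}=\beta_t-\frac{c}{2a'^{3/2}(1-c/\sqrt{a'})}\,\alpha_{t+1}.$$

The last coefficient lies in $[0,1/2]$. As long as $\beta_t\ge0$, we have $\alpha_{t+1}\le v^2$, so $\beta_t$ drops by at most $v^2/2$ per step. By (8), $\beta_t\ge A^{-3/2}/2$ throughout stage $j+1$. Hence the child's ratio $\kappa$ at any time of that stage is monotone in $\lambda$, with slope at least $1/M$ in absolute value.

Given two distinct cells of $\mathcal Q_{j+1}$, one of them uses a label that the other does not. Condition on all other labels. The probability that this pair violates (I3) at a given time is then at most $M\Delta_{j+1}/\Lambda_j$. The total probability of a violation is at most

$$Mr_{j+2}^{-6N}r_{j+3}^{1/2}\le Mr_{j+2}^{N}<1.$$

Fix labels for which there is no violation. This completes the induction.

Put $\Theta=\bigcap_j\bigcup_{Q\in\mathcal Q_j}Q$. Every chord of $Q_0$ parallel to the first axis has length $2r_1/N$. By (12), it loses at most $2r_2$. This proves property 2.

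### C.3 One smooth objective

The nominal value $\bar z_{1,t}$ is the same for all cells. For $t$ in stage $j$ and $Q\in\mathcal Q_j$, put

$$\chi_t=\chi\Big(\frac8\nu\Big(\frac{z_1}{\bar z_{1,t}}-1\Big)\Big),\qquad\chi_{Q,t}=\chi\Big(\frac{y}{z_1\Delta_j}\Big)\,\chi\Big(\frac{z_2/z_1-\kappa_{Q,t}}{\Delta_j}\Big).$$

The functions $\chi_t$ have disjoint supports by (7). For fixed $t$, the functions $\chi_{Q,t}$ have disjoint supports in $\{z_1>0\}$ by (I3).

At a correction time, let $\Psi_{Q,t}=\chi\big(|\pi_t|^2/(4K_j^{2C_j})\big)\psi_t$, using the correction of $Q$. At a labeling time, let $\Psi_{Q,t}=\frac12z_2^2\,\lambda_{Q,t}(u/z_1)$. Here $\lambda_{Q,t}$ is a sum of bump functions, one inside each relevant $s$-dimensional cube, equal to that cube's label on a neighborhood of its core. We choose them with $l$-th derivatives $O_l(\Lambda_j\rho_j^{-2l})$.

With $q=q_{\mu\mathbf 1}$, define

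$$\varphi=q+\sum_{j\ge0}\ \sum_{t_j\le t<t_{j+1}}\chi_t\Big(q_{c_t}-q+\sum_{Q\in\mathcal Q_j}\chi_{Q,t}\Psi_{Q,t}\Big).$$

**Smoothness.** On the support of $\chi_t$ we have $z_1\ge2^{-t-1}/R$. On the support of $\chi_{Q,t}$, the factors $y$ and $z_2-\kappa_{Q,t}z_1$ in (2) are $O(\Delta_j)$. Since $\rho_j^2\le\Delta_j\le r_j$, the product rule gives the following bounds on the unit ball, for each $l\ge2$.

| Term | $C^l$ norm |
|---|---|
| $\chi_t(q_{c_t}-q)$ | $O_l\big(2^{lt}e^{-t^2}/K_*\big)$ |
| $\chi_t\chi_{Q,t}\Psi_{Q,t}$ at a correction time | $O_l\big(M^l\varepsilon_j\Delta_j^{1-l}\big)$ |
| $\chi_t\chi_{Q,t}\Psi_{Q,t}$ at a labeling time | $O_l\big(M^l\Lambda_j\rho_j^{-2l}\big)$ |

Because the supports are disjoint, the same bounds hold after summing over $Q$. For $j\ge1$, the last two bounds are $O_l\big(M^lr_{j+2}^{\,k_{j+2}/2-4l}\big)$. Since $k_j\to\infty$, the series converges in every $C^l$.

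Each term of the series vanishes near the origin, so $\varphi$ and $q$ have the same derivatives there. For $l=2$, the sum of all the bounds is at most $\mu$ if we take first $K_*$ large and then $r_0$ small. This proves property 1.

**Trajectories.** A point $\theta\in\Theta$ belongs to a unique chain of cells, whose potentials define an infinite orbit. Consider this orbit in unnormalized coordinates at a time $t$ of stage $j$, and let $Q$ be its cell in $\mathcal Q_j$. Ratios of coordinates are unaffected by the normalization, so

$$|y/z_1|+|z_2/z_1-\kappa_{Q,t}|\le M(\varepsilon_j+\Lambda_j)<\Delta_j.$$

For small $r_0$, we also have

$$|z_1/\bar z_{1,t}-1|\le|\eta(\theta)-1|+M\varepsilon_j<\nu/8.$$

At correction times $|\pi_t|\le K_j^{C_j}$. At labeling times, $u/z_1$ lies in the core that defines the child containing $\theta$.

Thus, near the current point, the cutoffs belonging to $(Q,t)$ equal $1$ and all other terms vanish. So $\varphi$ agrees there with the prescribed potential, and the orbit is the AdaGrad trajectory on $\varphi$. By (7), $z$ and $u$ decrease to $0$, and $|y|\le M\varepsilon_j\to0$. This proves property 3. ∎

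## D Proof of Theorem 1

**Step 1: joining the two phases.** Apply Proposition 1, and then Proposition 3. Put

$$\bar\tau_0=0,\qquad\bar\tau_{t+1}=\bar\tau_t+(t+2)^{-1/2},\qquad\varrho_t=\tfrac15(t+2)^{-1/2}.$$

Since $S=O(\log R)$, we may take $R$ so large that $2\sqrt m/R<\varrho_S$.

Choose a smooth function $\vartheta$ with $0\le\vartheta''\le\mu$, with slope $-\sqrt{a_{*,\tau}}$ on $(-\infty,\bar\tau_S+1]$, and with a nondegenerate minimizer $\tau_*$. At the hyperparameter $h_*$, AdaGrad on $\vartheta$ started from $0$ visits $\bar\tau_0,\dots,\bar\tau_S$.

Let $\chi_+$ equal $\chi$ on $(-\infty,0]$ and $1$ on $[0,\infty)$. Define

$$f(\tau,w)=\vartheta(\tau)+\sum_{t<S}\chi\Big(\frac{\tau-\bar\tau_t}{\varrho_t}\Big)\chi\Big(\frac{|w-\bar w_t|^2}{\varrho_t^2}\Big)\phi_t(w)+\chi_+\Big(\frac{\tau-\bar\tau_S}{\varrho_S}\Big)\chi\Big(\frac{|w|^2}{\varrho_S^2}\Big)\varphi(w).$$

The cutoffs in $\tau$ have disjoint supports. We have $|g_t|\le10\mu\varrho_t$ and $\|H_t\|\le\mu$. Also, $\varphi$ and $\nabla\varphi$ vanish at $0$, and $\|\nabla^2\varphi\|\le2\mu$. Hence $\|\nabla^2f\|=O(\mu)$, with a constant depending only on $d$ and $\chi$. The point $(\tau_*,0)$ is a nondegenerate saddle of index one.

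**Step 2: a neighborhood of $h_*$ is trapped.** Take $Q_0$ small, $h\in\mathcal H$ close to $h_*$, $\tau_0$ close to $0$, and $\theta\in\Theta$. By continuity, the iterates up to time $S$ lie in the interiors of the regions where their respective cutoffs equal $1$. So $w$ first follows the potentials $\phi_t$.

From time $S$ on, property 3 of Proposition 3 keeps $w$ where its cutoff equals $1$, and $w_t\to0$. Meanwhile, $\tau$ follows AdaGrad on $\vartheta$. It increases and does not pass $\tau_*$, because each step is at most $\eta\mu(\tau_*-\tau)$. Its limit is $\tau_*$, since otherwise its steps would be bounded below by a multiple of $t^{-1/2}$.

For each fixed $h$ close to $h_*$, property 2 and Fubini's theorem show that these initial points $(\tau_0,w_0)$ have positive measure. Thus $f$ traps a neighborhood of $h_*$ in $\mathcal H$.

**Step 3: compact support.** The trapped trajectories lie in a bounded set. For large $|\mathbf x|$, we have $|f|=O(\mu|\mathbf x|^2)$ and $|\nabla f|=O(\mu|\mathbf x|)$. Multiplying $f$ by $\chi(|\mathbf x|^2/\Xi^2)$ with $\Xi$ large therefore preserves both these trajectories and the bound $\|\nabla^2f\|=O(\mu)$.

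Next add a constant multiple of a much wider cutoff of the same form. This makes the function nonnegative, changes its Hessian arbitrarily little, and leaves its gradient along the trapped trajectories unchanged. Finally, take $\mu$ small and undo the normalization of $h_*$. We obtain a nonnegative, compactly supported smooth function with $\|\nabla^2f\|\le1$ that traps a neighborhood of $h_*$.

**Step 4: all of $\mathcal H$.** Countably many such neighborhoods cover $\mathcal H$, and finitely many cover any compact subset. AdaGrad commutes with translations. Translate the corresponding functions so that their supports lie in a locally finite family of disjoint balls, and add them. The sum has all the stated properties. ∎
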